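# Federated Estimation of Singular Values in Bipartite Networks: An All-or-Nothing Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much communication is needed to learn the leading singular values of a bipartite network, or its number of communities, when the rows are divided among $K$ servers. The network follows a block model of constant density with $m$ columns and at most $r$ signal directions. The signal may be too weak to be seen on any one server. Our lower bounds hold for interactive protocols with unlimited rounds and computation.

The cost has only two regimes. One round with $O(\log K)$ bits per server estimates the normalized squared singular values at the rate $K^{-1/(2r+2)}$. Any substantially smaller error $t$ requires $\Omega(m/t^2)$ bits. Up to logarithmic factors, this is also the cost of a federated power iteration that attains error $t$. For fixed $K$, we identify the exact limiting risk of the best protocol with $o(m)$ bits. In particular, such protocols detect two communities consistently only from the spectral threshold of a single server onward, however many servers take part. The key result is a decoupling theorem: below the local threshold, a short conversation cannot reveal that the servers share the same communities.

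## 1 Introduction

Spectral community detection needs two kinds of information. The leading singular vectors give an embedding of the nodes. The leading singular values tell us how many directions carry signal and how strong they are. In a federated system, the vectors are naturally expensive, since each has $m$ coordinates. The values are only a few numbers, and one may hope to obtain them almost for free.

Known communication lower bounds do not settle this question. The distributed data processing inequality of Braverman et al. (2016) and the Fisher information method of Barnes, Han and Özgür (2020) give sharp results for means and related parameters. Dudeja and Hsu (2024) bound the cost of estimating a planted vector from very noisy samples. Their bound for matrices has the same scaling as ours, but concerns the vector. Dagan and Shamir (2018) and Garg et al. (2026) treat the detection of sparse structure, and Fei, Minzer and Wang (2025) treat a hidden partition observed through matchings. Zhang, Wainwright and Jordan (2015) count large eigenvalues of a distributed matrix, with lower bounds from worst-case matrices of high rank. Simchowitz, El Alaoui and Recht (2018) allow only matrix–vector queries.

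Singular values present a further difficulty. Even below its spectral threshold, one server has some information about them, and this information fits in a few bits. A sharp lower bound must retain it while excluding every benefit of cooperation.

### 1.1 Spectral Calibration in Bipartite Networks

Our starting point is the BiFLICKER method of Wang (2026). Server $k$ holds the connections $B_k$ between its own users and a common set of items. Each singular vector is computed by an iteration aimed at a target singular value, and the targets are rescaled singular values of one reference server. This calibration is justified there when the reference server holds a constant fraction of the rows and the signal is strong. The number of directions is an input.

Outside that regime, calibration becomes a problem in itself. In the LastFM example of that paper, the third target is $92.1$, while the second and third pooled singular values are $96.4$ and $82.5$. We therefore ask what the servers can learn about the pooled spectrum when none of them is an adequate reference, and at what cost.

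### 1.2 Our Contribution and Organization

- We find the minimax error for the singular values as a function of the number of servers and the number of bits, up to a logarithmic factor in the bits (Theorem 1).
- We show that the cost of selecting the number of signal directions jumps from a quantity independent of $m$ to one linear in $m$, and we locate the jump (Theorem 2).
- We find the exact limiting risk for $o(m)$ bits (Theorem 3). For two communities, the result covers every signal strength.
- We prove the decoupling theorem behind these lower bounds (Theorem 4).

Several tools have earlier sources. Cycle counts and the second moment argument come from Janson (1995), Mossel, Neeman and Sly (2015) and Banerjee (2018). Onatski, Moreira and Hallin (2013) obtained the analogous limit for one Gaussian matrix. Kong and Valiant (2017) estimate spectra from cycles, and cycle statistics from several networks appear in arXiv:2612.46457. Moment comparison is used for mixtures by Wu and Yang (2020). We combine servers by an inequality of Jayram (2009). Our covariance bound follows the approximate-inverse strategy of El Alaoui and Gaitonde (2024) for spin glasses; see also Brennecke, Xu and Yau (2023).

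Section 2 gives the model, two estimators and the minimax rate. Section 3 treats the number of communities. Section 4 proves the decoupling theorem. The remaining proofs are in the Supplementary Material.

## 2 Federated Learning of Singular Values

### 2.1 Model and Protocols

Each server holds $B_k\in\{0,1\}^{n_0\times m}$, where $m\to\infty$ and $n_0/m\to\gamma\in(0,\infty)$. Row labels $z_1(i)$ and column labels $z_2(j)$ are drawn independently from laws $\mu_1,\mu_2$ on finite sets. The column labels are common to all servers. Given the labels, the entries are independent Bernoulli variables with means
$$\theta+\sqrt{\theta(1-\theta)}\;\delta\big(z_1(i),z_2(j)\big),$$
where $\theta\in(0,1)$ is fixed and known. We write $\chi_{ij}=(B_{ij}-\theta)/\sqrt{\theta(1-\theta)}$. For an edge set $F$, put $\chi_F=\prod_{e\in F}\chi_e$.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the matrix $\big(\sqrt{\mu_1(u)}\,\delta(u,v)\sqrt{\mu_2(v)}\big)$. Define
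$$\lambda_l=\sqrt{n_0m}\,\sigma_l^2,\qquad p_h=\sum_l\lambda_l^h,\qquad \varepsilon=\max|\delta|,\qquad \tau=\sqrt{n_0m}\,\varepsilon^2 .$$
The *strengths* $\lambda_l$ are normalized squared singular values of the centered mean matrix, and $\sum_l\lambda_l\le\tau$. The spectral threshold is $\lambda_l=1$ for one server and $\lambda_l=K^{-1/2}$ for the pooled matrix. Let $\mathcal G(r,\Lambda)$ be the class of models with at most $r$ nonzero strengths and $\tau\le\Lambda$.

A model is *symmetric* if each label consists of a type and an independent uniform sign, and
$$\delta\big((\alpha,s),(\beta,s')\big)=ss'\,\delta_0(\alpha,\beta).$$
With one type, this is the standard two-community model, for which $\tau=\lambda_1$. The model $\delta=0$ is also symmetric. We denote its law by $P_0$ and its expectation by $E_0$.

In a *protocol*, the servers write bits on a public board. The board and public coins determine who speaks next and when to stop. Each bit is an arbitrary function of the speaker's block, the board and random coins. Server $k$ writes at most $b_k$ bits, and the *cost* is $b=\sum_kb_k$. The output is a function of the transcript $\Pi$, which includes the public coins. Messages from the center are functions of the transcript and are not charged.

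Throughout, $m$ is sufficiently large. Unless stated otherwise, constants $c,C>0$ depend only on $\theta,\gamma,r,\Lambda$ and, where it appears, $\tau_0$.

### 2.2 Cycle Counts: A One-Round Estimator

The complete bipartite graph on one server has
$$N_h=\frac{n_0!}{(n_0-h)!}\,\frac{m!}{(m-h)!}\,\frac1{2h}$$
cycles of length $2h$, for $h\ge2$. Put $Y_h=N_h^{-1/2}\sum_F\chi_F$, where the sum runs over these cycles. Averaging over the labels along a cycle gives a trace:
$$E\chi_F=\sum_l\sigma_l^{2h}=p_h\,(n_0m)^{-h/2}.\tag{1}$$

**Lemma 1.** *Fix $J$. Uniformly over $\mathcal G(r,\Lambda)$, the covariance matrix of $(Y_2,\dots,Y_J)$ tends to the identity and each joint cumulant of order at least three tends to zero. Hence the variables $Y_h-p_h/\sqrt{2h}$ are asymptotically independent standard normals.*

**Algorithm 1 (one-round calibration).**

1. [Server $k$] For $2\le h\le r+1$, compute $(n_0m)^{h/2}N_h^{-1/2}Y_h$. Clip it to $[-K,K]$, round it to a multiple of $1/K$, and send it.
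2. [Center] Average the messages to obtain $\hat p_h$.
3. [Center] Return a sorted $\hat\lambda\in[0,\Lambda]^r$ minimizing $\max_h|\sum_l\hat\lambda_l^h-\hat p_h|$.

**Proposition 1.** *Algorithm 1 costs at most $CK\log(2K)$ bits. Under every model in $\mathcal G(r,\Lambda)$, we have $\max_l|\hat\lambda_l-\lambda_l|\le CK^{-1/(2r+2)}$ with probability at least $0.9$.*

### 2.3 Subspace Iteration and the Minimax Rate

Algorithm 1 never uses the fact that the servers share their columns. Subspace iteration does. For $K'\le K$, let $\chi_k$ be the standardized block on server $k$, and put
$$A=\frac{\sum_{k\le K'}\chi_k^\top\chi_k-K'n_0I}{K'\sqrt{n_0m}} .$$

**Algorithm 2 (interactive calibration).**

1. [Center] Draw an $m\times r$ Gaussian matrix $\Omega$, and choose an odd $q\asymp\log m$.
2. [Servers $1,\dots,K'$] Return the products $\chi_k^\top\chi_kX$ needed to compute $A^q\Omega$ and $A^{q+1}\Omega$.
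3. [Center] Let $P$ be the projection onto the range of $A^q\Omega$. Return the $r$ largest eigenvalues of $PAP$.

**Proposition 2.** *For $K'\le m$, Algorithm 2 can be run with $CK'm\log^3m$ bits. Under every model in $\mathcal G(r,\Lambda)$, its error is at most $C/\sqrt{K'}$ with probability at least $0.9$.*

Let $R(K,b)$ be the infimum of all $t$ such that some protocol of cost $b$ achieves $\max_l|\hat\lambda_l-\lambda_l|\le t$ with probability at least $3/4$ throughout $\mathcal G(r,\Lambda)$. The next theorem shows that one of the two algorithms is always essentially optimal.

**Theorem 1 (Minimax rate).** *Let $K\le m$ and $b\ge CK\log(2K)$. Define*
$$\psi(K,b)=\max\Big\{K^{-1/2},\ \min\big\{K^{-1/(2r+2)},\ \sqrt{m/b}\,\big\}\Big\}.$$
*Then*
$$c\,\psi(K,b)\le R(K,b)\le C\,\psi\big(K,\,b/\log^3m\big).$$
*The lower bound holds even if only $\lambda_1$ is to be estimated.*

Thus the error stays of order $K^{-1/(2r+2)}$ while $b$ grows from $K\log K$ to $mK^{1/(r+1)}$. Reaching the pooled rate $K^{-1/2}$ takes $\Omega(Km)$ bits. Up to logarithmic factors, this is the communication that BiFLICKER spends on the singular vectors themselves.

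## 3 Federated Selection of the Number of Communities

To choose the embedding dimension, one must decide whether an $r$th signal direction is present. We test $\lambda_r=0$ against $\lambda_r\ge t$ within $\mathcal G(r,\Lambda)$, and require success probability $3/4$ under every model.

**Theorem 2 (All-or-nothing law).** *Let $K\le m$ and $0<t\le1$.*

1. *If $Kt^{2r+2}\ge C$, then one round and $CK\log(2K)$ bits suffice.*
2. *If $Kt^{2r+2}\le c$, then every protocol needs at least $cm/t^2$ bits.*
3. *If $Kt^2\ge C$, then $Cm\log^3m/t^2$ bits suffice. If $Kt^2\le c$, the test is impossible even with pooled data.*

*The lower bounds hold for two specified symmetric models. One has $2r$ communities on each side, and the other has $\max\{2r-2,1\}$.*

For fixed $K$ the constants can also be determined. Consider a finite family of symmetric models in which $\mu_1$, $\mu_2$ and $(n_0m)^{1/4}\delta$ do not depend on $m$. Fix a prior on the family, a finite set of actions and a loss function.

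**Theorem 3 (Exact risk with sublinear communication).** *Fix $K$ and suppose that $\tau<1$ for each model in the family. If $b\to\infty$ and $b=o(m)$, then the optimal Bayes risk among protocols of cost $b$ converges to the Bayes risk of observing*
$$p_h+\sqrt{2h/K}\;\xi_h,\qquad h=2,3,\dots,$$
*where the $\xi_h$ are independent standard normals. One round attains the limit.*

**Corollary 1 (Two communities).** *Fix $K$, and test $P_0$ against the two-community model of strength $\lambda$. If $b\to\infty$ and $b=o(m)$, the smallest sum of the two error probabilities converges to*
$$2\Phi\Big(-\sqrt{\tfrac K8\big\{-\log(1-\lambda^2)-\lambda^2\big\}}\Big)\quad\text{for }\lambda<1,$$
*and to $0$ for $\lambda\ge1$. Here $\Phi$ is the standard normal distribution function. With $C_{K,\lambda}\,m\log^3m$ bits, the sum converges to $0$ whenever $\lambda>K^{-1/2}$.*

**Remark 1 (Scope).** We assume constant density and weak contrast between communities, so that sending a block costs order $m^2$ bits. We do not obtain the corresponding result for networks of logarithmic degree, and we do not close the logarithmic gap in Theorems 1 and 2. The budgets $b_k$ are fixed in advance. This is no restriction in Theorem 3, because a protocol that allocates $b$ bits adaptively has cost at most $Kb$.

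## 4 Theoretical Guarantee

### 4.1 Decoupling of the Servers

Write $\mathrm{Hel}^2(P,P')=\frac12\sum(\sqrt P-\sqrt{P'})^2$, so that $\mathrm{TV}\le\sqrt2\,\mathrm{Hel}$. Let $P_y^\Pi$ be the law of the transcript given $z_2=y$. Let $Q^\Pi$ be its law when every server draws an independent copy of the column labels. Under $Q$ the blocks are independent, and each has the same marginal law as before.

**Theorem 4 (Decoupling).** *Fix $\tau_0<1$ and consider a symmetric model with $1/m\le\tau\le\tau_0$. For every $K$ and every protocol of cost $b$,*
$$E_y\,\mathrm{Hel}^2\big(P_y^\Pi,Q^\Pi\big)\le C\,\frac{\tau^2b}{m}.$$
*In particular, the true law of the transcript is within $C\tau\sqrt{b/m}$ of $Q^\Pi$ in total variation.*

The proof uses the following bound, which we prove in Section 4.2. Consider one block with row set $\mathcal L$ and column set $\mathcal R$, and give its vertices independent uniform signs $s_a$. In this proposition, each standardized entry $\chi_e$ may be multiplied by an arbitrary fixed sign.

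**Proposition 3.** *Suppose that, given $s$, the matrix $\chi$ has density $\prod_{e=ac}(1+\varepsilon s_as_c\chi_e)$ with respect to $P_0$, where $\tau=\varepsilon^2\sqrt{n_0m}\in[1/m,\tau_0]$. Let $\hat s=E[s_{\mathcal L}\mid\chi,s_{\mathcal R}]$. Then*
$$E\,\big\|E[\hat s\hat s^\top\mid\chi]\big\|\le C\tau .$$

**Proof of Theorem 4.** By conditioning on all coins, we may assume that the protocol is deterministic.

**Step 1: Reduction to one server.** This step is Jayram's inequality. Fix $y$. For $I\subset[K]$, let $P_I$ be the law of the transcript when the servers in $I$ use $y$ and the others use independent labels. The blocks are independent, so $P_I(\pi)$ is a product with one factor for each server. For disjoint $I,I'$ this gives $P_IP_{I'}=P_{I\cup I'}P_\emptyset$, and hence
$$\mathrm{Hel}(P_{I\cup I'},P_\emptyset)=\mathrm{Hel}(P_I,P_{I'}).$$

Add silent servers until $K$ is a power of two. For a partition of $[K]$ into an even number $g$ of groups, put $v_I=\sqrt{P_I}-\sqrt{P_\emptyset}$. The sum of $\|v_I-v_{I'}\|^2$ over pairs of groups is at most $g\sum_I\|v_I\|^2$. A random perfect matching contains each pair with probability $1/(g-1)$. We can therefore merge the groups in pairs while multiplying $\sum_I\|v_I\|^2$ by at most $g/(g-1)$. The product of these factors over $g=2,4,8,\dots$ is less than $4$, so
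$$\mathrm{Hel}^2(P_y^\Pi,Q^\Pi)\le4\sum_k\mathrm{Hel}^2(P_{\{k\}},P_\emptyset).\tag{2}$$

Fix $k$. From now on only $B=B_k$ depends on $y$, and the other blocks act as independent coins. Write $P_y$ for $P_{\{k\}}$, so that $P_\emptyset=E_yP_y$. Let $y^{(j)}$ be $y$ with its $j$th label redrawn. Since $\sqrt{P_\emptyset}\ge E_y\sqrt{P_y}$, the Efron–Stein inequality gives
$$E_y\mathrm{Hel}^2(P_y,P_\emptyset)\le\sum_\pi\mathrm{Var}_y\sqrt{P_y(\pi)}\le\sum_{j=1}^mE\,\mathrm{Hel}^2(P_y,P_{y^{(j)}}).\tag{3}$$

**Step 2: Smoothing the protocol.** Put $\rho=\tau_0^{1/4}$, and let $B'$ follow the model $\delta/\rho$ with the same labels. Generate $B$ by keeping each entry of $B'$ with probability $\rho$ and otherwise redrawing it from $\mathrm{Bernoulli}(\theta)$. Then $B$ has the correct law. The transition probabilities $T(\cdot\mid\cdot)$ of this channel are bounded below.

Let $g_\pi(B')=\Pr(\Pi=\pi\mid B')$, and define
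$$S_{ij}=\frac{g_\Pi(B'\text{ with entry }ij\text{ set to }1)-g_\Pi(B'\text{ with entry }ij\text{ set to }0)}{g_\Pi(B')}.$$
The matrix $S$ is a function of $(\Pi,B')$ alone. By Bayes' rule,
$$S_{ij}=E[\zeta_{ij}\mid\Pi,B'],\qquad\zeta_{ij}=\frac{T(B_{ij}\mid1)-T(B_{ij}\mid0)}{T(B_{ij}\mid B'_{ij})}.$$

Given $B'=x$, the entries $B_{ij}$ are independent, and each $\zeta_{ij}$ is bounded and centered. Pinsker's inequality and superadditivity of mutual information yield
$$E\big[\|S\|_F^2\mid B'=x\big]\le C\sum_{i,j}I(B_{ij};\Pi\mid B'=x)\le C\,I(B;\Pi\mid B'=x)\le Cb_k.\tag{4}$$
For the last inequality, condition on the other blocks, which are independent of $(B,B')$. At most $2^{b_k}$ transcripts are then possible.

**Step 3: Changing one column label.** Fix $y$ and $y^{(j)}$. Condition on the row types $\alpha_i$ and on all columns of $B'$ except column $j$. Their joint law does not depend on the $j$th label. Conditionally, the row signs are independent, with means that we denote by $\hat s_i^{(j)}$. If the $j$th label is $(\beta,s')$, then column $j$ has independent entries with means
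$$\theta+\sqrt{\theta(1-\theta)}\,\rho^{-1}s'\,\hat s_i^{(j)}\,\delta_0(\alpha_i,\beta).$$

Interpolate linearly, over $t\in[0,1]$, between the mean vectors for $y$ and $y^{(j)}$. Let $d$ be their difference, so that $|d_i|\le C\varepsilon$. Write $E^t$ and $P^t$ for the interpolated expectation and transcript law, and $S_j$ for column $j$ of $S$. Then
$$\frac{\partial}{\partial t}P^t(\pi)=E^t\big[\mathbf 1\{\Pi=\pi\}\,d^\top S_j\big].$$
Two applications of the Cauchy–Schwarz inequality give
$$\mathrm{Hel}^2(P_y,P_{y^{(j)}})\le\frac18\int_0^1\sum_\pi\frac{(\partial_tP^t(\pi))^2}{P^t(\pi)}\,dt\le\frac18\int_0^1E^t(d^\top S_j)^2\,dt.$$

The logarithm of the conditional probability of any value of column $j$ has second derivative in $t$ at least $-C\|d\|^2\ge-C$. This probability is therefore at most $C$ times the sum of its values at $t=0$ and $t=1$. Average over $y$ and $y^{(j)}$, which are exchangeable. We obtain
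$$E\,\mathrm{Hel}^2(P_y,P_{y^{(j)}})\le C\,E\sum_{\beta}\big(u_\beta^\top\hat s^{(j)}\big)^2,\qquad u_\beta(i)=\delta_0(\alpha_i,\beta)S_{ij}.\tag{5}$$
Here the data are generated from $y$, and $\beta$ runs over the original and redrawn types of column $j$.

Let $\hat s$ be the conditional mean of the row signs given the row types, $y$ and all of $B'$. One entry changes the log-odds of a row sign by at most $C\varepsilon$. Hence
$$\|\hat s-\hat s^{(j)}\|^2\le Cn_0\varepsilon^2\le C\tau.$$
Put $N=E[\hat s\hat s^\top\mid B',\text{row and column types}]$. The transcript is independent of the labels given $B'$. The vector $u_\beta$ depends only on $\Pi$, $B'$ and types, and $\|u_\beta\|\le\varepsilon\|S_j\|$. The right side of (5) is consequently at most $C\varepsilon^2E[\|S_j\|^2(\tau+\|N\|)]$. Summing over $j$ and using (3) and (4), we find
$$E_y\mathrm{Hel}^2(P_y,P_\emptyset)\le C\varepsilon^2b_k\big(\tau+E\|N\|\big).\tag{6}$$

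**Step 4: Bounding $N$.** Condition on all types. Let $B''$ follow the model in which each $\delta_0(\alpha_i,\beta_j)/\rho$ is replaced by a number of the same sign and magnitude $\varepsilon/\rho$, with either sign allowed at zeros. We can generate $B'$ from $B''$ by keeping entry $ij$ with probability $|\delta_0(\alpha_i,\beta_j)|/\varepsilon$ and otherwise redrawing it from $\mathrm{Bernoulli}(\theta)$.

Define $\hat s''$ and $N''$ from $B''$ as above. Then $\hat s=E[\hat s''\mid B',y]$, so Jensen's inequality gives $N\preceq E[N''\mid B']$. Proposition 3 applies to $B''$, because $\tau/\rho^2\le\sqrt{\tau_0}<1$. Thus $E\|N\|\le E\|N''\|\le C\tau$.

Since $\varepsilon^2\le C\tau/m$, the theorem follows from (2) and (6). $\square$

### 4.2 Covariance of the Local Posterior

For an edge set $F$, let $\partial F$ be its set of odd-degree vertices, and put $w(F)=\varepsilon^{2|F|}$. Call $F$ *even* if $\partial F=\emptyset$. An even set is an edge-disjoint union of cycles. Since $N_h\le(n_0m)^h/(2h)$, for $\tau<1$ we have
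$$\sum_{F\text{ even}}w(F)\le\prod_{F\text{ a cycle}}(1+w(F))\le\exp\sum_{h\ge2}\frac{\tau^{2h}}{2h}\le(1-\tau^2)^{-1/2}.\tag{7}$$

**Proof of Proposition 3.** Let $\ell_s$ be the given density. Put
$$Z=E_s\ell_s,\qquad W=E_s[\ell_s\,ss^\top],\qquad M=W/Z=E[ss^\top\mid\chi].$$
Expanding the product gives
$$Z=\sum_{F\text{ even}}\varepsilon^{|F|}\chi_F,\qquad W_{ab}=\sum_{\partial F=\{a\}\triangle\{b\}}\varepsilon^{|F|}\chi_F.$$
The $\chi_F$ are orthonormal under $P_0$, so $E_0Z^2\le C$ by (7).

**Step 1: An approximate inverse.** Let $X$ be the symmetric matrix on $\mathcal L\cup\mathcal R$ with off-diagonal blocks $\chi$ and $\chi^\top$. Let $D$ be diagonal, with $D_{aa}=m$ on $\mathcal L$ and $D_{aa}=n_0$ on $\mathcal R$. Define
$$H=I+\varepsilon^2D-\varepsilon X,\qquad \Gamma=HW-ZI.$$
We claim that
$$E_0\|\Gamma\|_F^2\le C\tau^2.\tag{8}$$

Each standardized two-point variable satisfies $\chi_e^2=1+\kappa_e\chi_e$, with $|\kappa_e|\le C$. Consider the terms of $\varepsilon(XW)_{ab}=\varepsilon\sum_c\chi_{ac}W_{cb}$. Multiplication by $\chi_{ac}$ adds the edge $ac$ if it is absent. If the edge is present, it gives one term with the edge removed and one term proportional to $\kappa_{ac}$.

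A set $F$ with $\partial F=\{a\}\triangle\{b\}$ arises by addition in $\deg_F(a)$ ways, each with weight $\varepsilon^{|F|}$. It arises by removal in $D_{aa}-\deg_F(a)$ ways, each with weight $\varepsilon^{|F|+2}$. Therefore
$$\Gamma_{ab}=\sum_{\partial F=\{a\}\triangle\{b\}}\big[\mathbf 1\{a\ne b\}-(1-\varepsilon^2)\deg_F(a)\big]\varepsilon^{|F|}\chi_F\;-\;\varepsilon\sum_c\kappa_{ac}\sum_{\substack{\partial F=\{c\}\triangle\{b\}\\ ac\in F}}\varepsilon^{|F|}\chi_F.\tag{9}$$
All the sets $F$ in (9) are distinct, so the terms are orthogonal.

Fix $a$, and let $\mathcal F_a$ consist of all $F$ with $\partial F=\{a\}\triangle\{b\}$ for some $b$. Decompose each such $F$ into a possibly empty path starting at $a$ and edge-disjoint cycles. Let $\nu(F)$ be the number of these cycles that pass through $a$. Then $\deg_F(a)=\mathbf 1\{a\ne b\}+2\nu(F)$, so the bracket in (9) has absolute value at most $\varepsilon^2+2\nu(F)$.

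The paths starting at $a$ have total weight at most $C\sum_{l\ge0}\tau^l\le C$. The cycles through $a$ have total weight $q_a\le C\tau^4/m$. Using the product in (7), and singling out one or two cycles through $a$, we get
$$\sum_{\mathcal F_a}w(F)\le C,\qquad\sum_{\mathcal F_a}w(F)\nu(F)^2\le C(q_a+q_a^2).$$
In the second sum of (9), deleting $ac$ leaves a member of $\mathcal F_a$ with boundary $\{a\}\triangle\{b\}$. Hence
$$\sum_bE_0\Gamma_{ab}^2\le C\big(\varepsilon^4+q_a+q_a^2+D_{aa}\varepsilon^4\big)\le C\tau^2/m.$$
Summing over $a$ proves (8).

**Step 2: Inverting $H$.** For a small constant $\eta>0$, let
$$\mathcal E=\big\{\|\chi\|\le(1+\eta)(\sqrt{n_0}+\sqrt m)\big\}.$$
For independent, uniformly bounded entries with mean zero and variance one, $P_0(\mathcal E^c)=O(m^{-a})$ for every fixed $a$ (Bai and Silverstein, 2010, Theorem 5.9). Since $E_0Z^2\le C$, the Cauchy–Schwarz inequality gives $\Pr(\mathcal E^c)=O(m^{-2})$ under our model.

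The identity
$$(1+\varepsilon^2m)(1+\varepsilon^2n_0)-\varepsilon^2(\sqrt m+\sqrt{n_0})^2=(1-\tau)^2$$
shows that $H\succeq cI$ on $\mathcal E$, provided $\eta$ is small enough.

Write $H=I+V$. On $\mathcal E$ we have $\|V\|\le C\sqrt\tau$, while $V_{\mathcal{LL}}=\varepsilon^2mI$. From $H^{-1}=I-V+VH^{-1}V$ it follows that $\|(H^{-1})_{\mathcal{LL}}-I\|\le C\tau$.

Now $ZM=ZH^{-1}+H^{-1}\Gamma$, and $E[f]=E_0[Zf]$ for every function $f$ of $\chi$. Thus (8) yields
$$E\big[\|M\|\mathbf 1_{\mathcal E}\big]\le C,\qquad E\big[\|M_{\mathcal{LL}}-I\|\mathbf 1_{\mathcal E}\big]\le C\tau.\tag{10}$$

**Step 3: Conclusion.** Put $N=E[\hat s\hat s^\top\mid\chi]$. The row signs are independent given $\chi$ and the column signs. The off-diagonal part of $N$ is therefore $M_{\mathcal{LL}}-I$.

For the diagonal, we have $\hat s_i=\tanh\big(\sum_j\operatorname{artanh}(\varepsilon\chi_{ij})s_j\big)$. This gives $N_{ii}\le C\varepsilon^2m\|M\|\le C\tau\|M\|$. Finally, $\|N\|\le n_0$ always. By (10),
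$$E\|N\|\le C\tau+O(1/m)\le C\tau.\qquad\square$$

# Supplementary Material

## S1 Analysis of the Estimators

**Proof of Lemma 1.** Expand a joint cumulant of order $k\ge2$ as a sum over tuples of cycles $(F_1,\dots,F_k)$. A term vanishes unless the union of the cycles is connected.

Suppose that the union has $v$ vertices and $e$ edges, of which $e_1$ are covered exactly once. Let $\ell=\sum_i|F_i|$, so that $\ell+e_1\ge2e$. Given the labels, the $\chi_{ij}$ are bounded and independent, with means at most $\varepsilon\le Cm^{-1/2}$ in absolute value. Every product of moments in the cumulant is thus $O(m^{-e_1/2})$. There are $O(m^v)$ tuples of a given shape, and the normalization is $O(m^{-\ell/2})$. The shape contributes
$$O\big(m^{v-(\ell+e_1)/2}\big).$$

If $v<e$, this is $O(1/m)$. Otherwise all the cycles coincide. For $k\ge3$, the exponent is then $e(1-k/2)<0$. For $k=2$, we use $\mathrm{Var}(\chi_F)=1+O(\varepsilon)$. Finally, (1) gives $EY_h=p_h/\sqrt{2h}+o(1)$. $\square$

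**Lemma S1 (Moment comparison).** *For sorted $\lambda,\lambda'\in[0,\Lambda]^r$ with power sums $p_h,p_h'$,*
$$\max_l|\lambda_l-\lambda_l'|^{r+1}\le C\max_{2\le h\le r+1}|p_h-p_h'|.$$

**Proof.** Put $f(x)=\sum_l(\mathbf 1\{\lambda_l>x\}-\mathbf 1\{\lambda_l'>x\})$. Then $\int_0^\Lambda f(x)x^{h-1}dx=(p_h-p_h')/h$.

Because both vectors are sorted, the nonzero summands at any point have the same sign. Hence $f$ has constant sign, with $|f|\ge1$, on each interval between $\lambda_l$ and $\lambda_l'$, and it vanishes elsewhere. It therefore changes sign at most $r-1$ times.

Choose a polynomial $g$ of degree $r$, with leading coefficient $\pm1$, such that $fg\ge0$. We do so by placing a simple root at each sign change and all remaining roots at zero. Since $g(0)=0$,
$$\int_0^\Lambda fg\le C\max_{2\le h\le r+1}|p_h-p_h'|.$$
Let $\Delta=\max_l|\lambda_l-\lambda_l'|$. On an interval of length $\Delta$ we have $|f|\ge1$. At least half of this interval lies at distance $\Delta/(4r)$ or more from every root. Thus $\int fg\ge c\Delta^{r+1}$. $\square$

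**Proof of Proposition 1.** By (1) and Lemma 1, each local statistic is unbiased for $p_h$ and has bounded second moment. Clipping and rounding therefore change it by $O(1/K)$ in $L^1$.

Statistics from different servers are dependent through the column labels. Two cycles on different servers share no edge, so their union has $v<e$ whenever it is connected. The count in the proof of Lemma 1 then bounds the covariance of the two statistics by $O(1/m)$. Hence
$$E|\hat p_h-p_h|\le C(K^{-1}+m^{-1})^{1/2}.$$
Here, as in Theorems 1 and 2, Proposition 1 is understood for $K\le m$, where this bound is $C/\sqrt K$. Markov's inequality and Lemma S1 complete the proof. $\square$

**Proof of Proposition 2.** Stack the $K'$ standardized blocks, and let $n'=K'n_0$. Write the resulting matrix as $\Delta+\Xi$, where $\Delta$ is its mean given the labels. Then $\Delta$ has rank at most $r$, and $\|\Delta\|^2\le Cn'$. Each of the following bounds holds with probability at least $0.99$.

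- The eigenvalues of $\Delta^\top\Delta/(K'\sqrt{n_0m})$ are within $C/\sqrt m$ of the $\lambda_l$. Indeed, sampling the row labels, and then the column labels, each replaces a second moment operator by its empirical version. The root mean square error in Hilbert–Schmidt norm is at most $C\varepsilon^2/\sqrt m$ each time.
- We have $\|\Delta^\top\Xi\|\le C\sqrt{n'm}$. This holds because $E\|U^\top\Xi\|_F^2\le Cm$ for an orthonormal basis $U$ of the range of $\Delta$.
- We have $\|\Xi^\top\Xi-n'I\|\le C\sqrt{n'm}+Cn'/\sqrt m$. The first term follows from Bernstein's inequality and a net of the unit sphere. The second accounts for the entry variances, which are $1+O(\varepsilon)$.

Since $K'\le m$, Weyl's inequality shows that the top $r$ eigenvalues of $A$ are within $C/\sqrt{K'}$ of the strengths. It also gives $\sigma_{r+1}(A)\le C/\sqrt{K'}$.

Let $\Omega_1$ and $\Omega_2$ be the coordinates of $\Omega$ along the leading $r$ and the remaining singular directions of $A$. Theorems 9.1 and 9.2 of Halko, Martinsson and Tropp (2011) give
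$$\|(I-P)A\|\le\sigma_{r+1}(A)\big(1+\|\Omega_2\|\|\Omega_1^{-1}\|\big)^{1/q}.$$
Both norms on the right are at most $m$ with probability tending to one. For $q\ge C\log m$ we obtain $\|A-PAP\|\le4\sigma_{r+1}(A)$, which proves the error bound.

Rounding $\Omega$ and the two values of $\chi$ to $C\log m$ bits changes these bounds only by constants. The products can then be computed exactly, up to a known scalar, with $O(\log^2m)$ bits per entry. Each server sends $O(m\log m)$ entries. $\square$

## S2 Preparation: The Likelihood of One Block

In a symmetric model, the marginal law of one block has the following density with respect to $P_0$:
$$Z=\sum_F\phi(F)\chi_F,\qquad\phi(F)=E\prod_{ij\in F}\delta\big(z_1(i),z_2(j)\big).$$
The coefficient $\phi(F)$ vanishes unless $F$ is even, and $\phi(F)^2\le w(F)$. It is multiplicative over connected components, and for a cycle it is given by (1).

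Let $Z^{\le d}$ and $Z^{>d}$ be the parts of the sum with $|F|\le d$ and $|F|>d$. Norms in this section are taken under $P_0$. For $\tau<\tau_1<1$, applying (7) at $\tau_1$ gives
$$\|Z^{>d}\|_2^2\le(\tau/\tau_1)^{d+1}(1-\tau_1^2)^{-1/2}.\tag{S1}$$
An even graph that is not a vertex-disjoint union of cycles has more edges than vertices. There are at most $C_dm^{e-1}$ such graphs with $e\le d$ edges. Summing over them,
$$\sum\phi(F)^2\le C_d\,\tau^4/m.\tag{S2}$$

**Lemma S2 (Matching moments).** *Suppose that two symmetric models both have $\tau\le t\le1/4$, and have the same $p_h$ for $2\le h\le r$. Then the marginal laws $P,P'$ of one block satisfy*
$$\mathrm{Hel}^2(P,P')\le C\big(t^{2r+2}+t^4/m\big).$$

**Proof.** Take $d=2r+1$. The two sets of coefficients agree on vertex-disjoint unions of cycles with at most $d$ edges. By (S1) with $\tau_1=1/2$, and by (S2),
$$\|Z-Z'\|_2^2\le C\big(t^{2r+2}+t^4/m\big).$$

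We also need a lower tail bound for $Z$. No nonempty even set has fewer than four edges, so (S1) gives $\|Z^{\le d}-1\|_2\le Ct^2$. By hypercontractivity, a polynomial $f$ of degree $d$ in independent $\mathrm{Bernoulli}(\theta)$ variables satisfies $\|f\|_a\le C_{a,d,\theta}\|f\|_2$ for $a\ge2$ (O'Donnell, 2014, Chapter 10). Apply Markov's inequality to $Z^{\le d}-1$ with exponent $2r+2$, and to $Z^{>d}$ with exponent $2$. This gives $P_0(Z<1/2)\le Ct^{2r+2}$.

Splitting the Hellinger sum according to this event,
$$\mathrm{Hel}^2(P,P')\le\|Z-Z'\|_2^2+\|Z-Z'\|_2\sqrt{P_0(Z<1/2)}.$$
The lemma follows. $\square$

**Lemma S3 (Cycle counts are sufficient).** *Consider a model as in Theorem 3. Put $a_h=p_h/\sqrt{2h}$ and*
$$L_J(x)=\exp\sum_{h=2}^J\big(a_hx_h-a_h^2/2\big),\qquad f=\min\{L_J,M\}.$$
*Then $\limsup_m\|Z-f(Y_2,\dots,Y_J)\|_2$ tends to zero as $M\to\infty$ and then $J\to\infty$.*

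**Proof.** Vertex-disjoint unions of cycles contribute at most
$$\prod_{F\text{ a cycle}}\big(1+\phi(F)^2\big)\le\exp\sum_{h\ge2}a_h^2$$
to $E_0Z^2$. By (S1) and (S2), the contribution of the other sets tends to zero.

Let $\xi$ be a standard normal vector. Lemma 1, applied under the model and under $P_0$, gives $E_0[Zf(Y)]\to E[L_J(\xi)f(\xi)]$ and $E_0f(Y)^2\to Ef(\xi)^2$. Therefore
$$\limsup_m\|Z-f(Y)\|_2^2\le e^{\sum_{h\ge2}a_h^2}-e^{\sum_{h=2}^Ja_h^2}+E\big(L_J(\xi)-f(\xi)\big)^2.$$
The series converges because $p_h\le\tau^h$, and the claim follows. $\square$

## S3 Proofs of the Main Results

**Proof of Theorems 1 and 2.**

**Step 1: Upper bounds.** For Theorem 1, take $K'=\min\{K,\lfloor b/(Cm\log^3m)\rfloor\}$ and use the better of Algorithms 1 and 2. If $K'=0$, use Algorithm 1. For Theorem 2, compare $\hat\lambda_r$ with $t/2$. Part 1 uses Algorithm 1, and part 3 uses Algorithm 2 with $K'=\lceil C/t^2\rceil$.

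**Step 2: Two hard models.** We construct sorted vectors $u,u'$, depending only on $r$, such that
$$u_r=0,\qquad u_r'=1,\qquad\sum_lu_l^h=\sum_l(u_l')^h\quad(2\le h\le r).$$
For $r=1$ there is nothing to check. For $r\ge2$, start with distinct positive $u_1,\dots,u_{r-1}$. The Jacobian of the $r-1$ power sums in these variables is a nonsingular scaled Vandermonde matrix. By the implicit function theorem, we can add a small positive last coordinate while preserving the sums. Then rescale both vectors.

Moreover, $u_1\ne u_1'$. Otherwise, Lemma S1 applied to the remaining $r-1$ coordinates would give $u=u'$.

A vector $\lambda$ with $k$ nonzero entries is the strength vector of the symmetric model with $k$ equally likely types and
$$\delta_0(\alpha,\beta)=k\sqrt{\lambda_\alpha}\,(n_0m)^{-1/4}\,\mathbf 1\{\alpha=\beta\}.$$
This model has $2k$ communities on each side and $\tau=k^2\lambda_1$. For $k=0$, use $P_0$. Apply this construction to $tu$ and $tu'$. Both models have $\tau\le Ct$, so they lie in $\mathcal G(r,\Lambda)$ when $t$ is small.

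**Step 3: Pooled data.** Apply (7) to the whole matrix, with $Kn_0$ rows. The chi-squared divergence of either model from the null law is at most $(1-CKt^2)^{-1/2}-1$. If $Kt^2\le c_0$ for a small constant $c_0$, the two laws of the data are within $1/4$ in total variation.

**Step 4: Limited communication.** Now suppose that $Kt^2>c_0$, so that $t\ge\sqrt{c_0/m}$, and that $t$ is small. Theorem 4 then applies to each nonnull model. For the null model, decoupling is exact. We may thus replace the blocks by $K$ independent blocks.

Squared Hellinger distance is subadditive over independent blocks. By Lemma S2, the total variation distance between the two true transcript laws is at most
$$Ct\sqrt{b/m}+C\sqrt{Kt^{2r+2}+Kt^4/m}.$$
Since $K\le m$, this is at most $1/4$ when $Kt^{2r+2}\le c$ and $b\le cm/t^2$.

In either case, no test succeeds with probability $3/4$ under both models. This proves Theorem 2. For Theorem 1, take $t=c\,\psi(K,b)$ with $c$ small. One of the two cases applies, and the leading strengths of the two models differ by $t|u_1-u_1'|$. $\square$

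**Proof of Theorem 3.** Index the models by $g$. Let $\omega_g$ be the prior weights, and let $\mathrm{loss}(g,a)$ be the loss of action $a$.

By Theorem 4, passing to independent blocks changes the risk of every protocol by $o(1)$. Let $Y^{(k)}$ be the vector of cycle counts on server $k$. By Lemma S3, the joint density of the independent blocks is approximated in $L^1$ by $\prod_kf_g(Y^{(k)})$. Up to an arbitrarily small error, the Bayes risk is therefore at least
$$E_0\min_a\sum_g\omega_g\,\mathrm{loss}(g,a)\prod_{k=1}^Kf_g(Y^{(k)}).$$

The integrand is bounded and continuous. Let $m\to\infty$ using Lemma 1, and then let $M\to\infty$. The limit is the Bayes risk for $K$ independent Gaussian vectors with mean $(a_2,\dots,a_J)$ and identity covariance. Their average is sufficient. As $J\to\infty$, martingale convergence shows that this risk tends to the risk in the theorem.

For the upper bound, each server sends $Y_2,\dots,Y_J$, quantized on a finite grid. The cumulant count in Lemma 1 applies to cycles from all $K$ servers together. A connected union involving two servers has $v<e$, so the $K$ vectors are asymptotically independent Gaussian vectors under the true law as well. Taking $J$ large and the grid wide and fine, we approach the limiting risk with a number of bits independent of $m$. $\square$

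**Proof of Corollary 1.** The standardized Gaussian mean vectors have squared distance
$$d^2=K\sum_{h\ge2}\frac{\lambda^{2h}}{2h},$$
and the optimal sum of errors is $2\Phi(-d/2)$. For $\lambda<1$, Theorem 3 gives the stated formula. For $\lambda\ge1$ the series diverges. The upper bound in the preceding proof does not use $\tau<1$, so the error tends to zero.

For the last claim, put $n=Kn_0$. Couple the pooled matrix with a null matrix $\chi^0$ by using the same uniform variable for each entry. Then
$$\chi=\varepsilon\,s_{\mathcal L}s_{\mathcal R}^\top+\chi^0+\Xi,$$
where $s_{\mathcal L}$ now contains all $n$ row signs. Given the labels, $\Xi$ has independent, bounded, centered entries of variance $O(\varepsilon)$. The matrix Bernstein inequality gives $\|\Xi\|=o_P(\sqrt m)$.

We use the rectangular spike transition (Ding, 2020). For bounded i.i.d. standardized noise, $\|\chi^0\|/(\sqrt n+\sqrt m)\to1$. After an independent rank-one matrix of norm $x(nm)^{1/4}$ is added, with $x>1$ fixed, the corresponding ratio converges in probability to a constant greater than one. Here $x^2=\lambda\sqrt K>1$.

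From a random start, $O(\log m)$ power iterations estimate $\|\chi\|$ within any fixed relative error, with probability tending to one. As in Proposition 2, they cost $C_{K,\lambda}\,m\log^3m$ bits. $\square$

## References

- Bai, Z. and Silverstein, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*. Springer.
- Banerjee, D. (2018). Contiguity and non-reconstruction results for planted partition models: the dense case. *Electronic Journal of Probability*.
- Barnes, L. P., Han, Y. and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*.
- Braverman, M., Garg, A., Ma, T., Nguyen, H. L. and Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.
- Brennecke, C., Xu, C. and Yau, H.-T. (2023). Operator norm bounds on the correlation matrix of the SK model at high temperature. Preprint.
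- Dagan, Y. and Shamir, O. (2018). Detecting correlations with little memory and communication. *COLT*.
- Ding, X. (2020). High dimensional deformed rectangular matrices with applications in matrix denoising. *Bernoulli*.
- Dudeja, R. and Hsu, D. (2024). Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *Annals of Statistics*.
- El Alaoui, A. and Gaitonde, J. (2024). Bounds on the covariance matrix of the Sherrington–Kirkpatrick model. *Electronic Communications in Probability*.
- Fei, Y., Minzer, D. and Wang, S. (2025). Multi-pass streaming lower bounds for approximating Max-Cut. *FOCS*.
- Garg, S., Hastings, J., Pabbaraju, C. and Sharan, V. (2026). A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.
- Halko, N., Martinsson, P.-G. and Tropp, J. A. (2011). Finding structure with randomness. *SIAM Review*.
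- Janson, S. (1995). Random regular graphs: asymptotic distributions and contiguity. *Combinatorics, Probability and Computing*.
- Jayram, T. S. (2009). Hellinger strikes back: a note on the multi-party information complexity of AND. *APPROX–RANDOM*.
- Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Annals of Statistics*.
- *Learning from multiple networks at the community recovery boundary*. arXiv:2612.46457.
- Mossel, E., Neeman, J. and Sly, A. (2015). Reconstruction and estimation in the planted partition model. *Probability Theory and Related Fields*.
- O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Annals of Statistics*.
- Simchowitz, M., El Alaoui, A. and Recht, B. (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*.
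- Wang, W. (2026). Federated community detection in bipartite networks. arXiv preprint, October 2026.
- Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*.
- Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2015). Distributed estimation of generalized matrix rank: efficient algorithms and lower bounds. *ICML*.
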